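\documentclass[runningheads]{llncs}
\usepackage{amssymb}
\usepackage{mathtools}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[english]{babel}
\usepackage{hyperref}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Exact error floor and linear rate for variational inequalities with inexact relatively strongly monotone operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Exact error floor and linear rate for inexact variational inequalities}
\institute{}
\maketitle

\begin{abstract}
We consider variational inequalities given by a $\delta$-inexact oracle that is relatively $L$-smooth and relatively $\mu$-strongly monotone up to the same additive error $\delta>0$. Assume that $\mu\le L$, that the dimension is unrestricted, and that the initial Bregman distance is at most $3\delta/\mu+\sigma$ with $\sigma>0$. We prove that the minimax Bregman error of randomized methods after $N$ oracle calls tends to exactly $3\delta/\mu$, and that the excess over this limit has exact order $q^N$, where $q^{-1}-q=\mu/L$. For $\sigma\le\delta/(24L)$ the excess lies between $q^N\sigma$ and $q^{N-1}\sigma$, which determines the oracle complexity up to one call.
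\end{abstract}

\section*{Introduction}

In \cite{Titov}, Titov introduced a class of variational inequalities whose operator is known inexactly, and is relatively smooth and relatively strongly monotone up to an error $\delta$. For a restarted Mirror Prox method he stated the accuracy
$\varepsilon+\frac{\delta}{\mu}\bigl(1+\frac{2\Omega L}{\mu}\bigr)$
after $\frac{2L\Omega}{\mu}\log_2\frac{R_0^2}{\varepsilon}$ iterations, where $\Omega$ depends on the prox-function and $R_0$ bounds the initial distance. The smoothness condition comes from \cite{CST,Inex}. When only this condition is inexact, Ablaev et al.\ \cite{Ablaev}, following Cohen, Sidford and Tian \cite{CST}, obtained an error of order $\delta/\mu$ without $\Omega$. With known $L$, their method contracts the Bregman distance by the factor $(1+\mu/L)^{-1}$ per two oracle calls.

The lower bounds that we know in this setting concern exact oracles. They give the order $\frac L\mu\ln\frac1\varepsilon$ \cite{ZHZ}, but not the constant of Mirror Prox. The sharpest one is due to Shugart and Altschuler \cite{SA} and applies to Krylov methods. In our notation it reads $\exp\bigl(-(\frac{4}{3\sqrt3}+o(1))\frac{\mu N}{L}\bigr)$ for $N$ calls and $L/\mu\to\infty$, while the upper bound has $\frac12$ in place of $\frac4{3\sqrt3}\approx0.77$. For minimization problems, lower bounds are known under relative smoothness \cite{AO,DTAB} and for error accumulation in fast methods \cite{DGN}.

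We determine how far both terms of the guarantee in \cite{Titov} can be improved, for $\delta>0$, $\mu\le L$ and unrestricted dimension. The best possible error term is $3\delta/\mu$. Starting from a larger distance bound, the number of oracle calls necessary and sufficient for the accuracy $3\delta/\mu+\varepsilon$ is
\[
\frac{\ln(1/\varepsilon)}{\operatorname{arsinh}\bigl(\mu/(2L)\bigr)}+O(1),\qquad \varepsilon\to0,
\]
with the other parameters fixed. For large $L/\mu$ the coefficient of the logarithm is asymptotic to $2L/\mu$. So on this class no method can avoid the factor two that Mirror Prox pays for its second call. The lower bound holds for all randomized methods, already for a Euclidean prox-function and an affine operator on a polytope. The oracle in our construction is discontinuous, and we do not settle the exact constant for $\delta=0$.

The matching method is the forward-reflected-backward step of Malitsky and Tam \cite{MT}, also known as operator extrapolation \cite{KLL}, with suitable parameters and one final correction. The main contribution is the lower bound. It follows the classical plan of revealing one coordinate per call \cite{NY} and hiding the other coordinates in random directions \cite{CDHS,WS}. The new ingredient is the operator of Lemma~\ref{lem:chain}(a).

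Let $X$ be a convex compact subset of a finite-dimensional normed space $E$. Fix a continuously differentiable prox-function $d$ that is $1$-strongly convex on $X$, and put
\[
V(y,x)=d(y)-d(x)-\langle\nabla d(x),y-x\rangle .
\]
Let $0<\mu\le L$ and $\delta>0$. A continuous operator $g:X\to E^*$ is accessed through a map $g_\delta:X\to E^*$. As in \cite{Titov}, we impose three conditions for all $x,y,z\in X$.
\begin{enumerate}
\item Inexactness
\begin{equation}\label{c1}
\langle g(y)-g_\delta(y),x-y\rangle\le\delta .
\end{equation}
\item Relative strong monotonicity
\begin{equation}\label{c2}
\langle g_\delta(y)-g_\delta(x),x-y\rangle+\mu V(x,y)\le\delta .
\end{equation}
\item Relative smoothness
\begin{equation}\label{c3}
\langle g_\delta(y)-g_\delta(z),x-z\rangle\le LV(x,z)+LV(z,y)+\delta .
\end{equation}
\end{enumerate}

\begin{definition}[Minimax error]
A problem consists of the above data, a starting point $x_0\in X$, and a solution $x_*\in X$ of the Minty variational inequality
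\[
\langle g(x),x_*-x\rangle\le0\quad\forall x\in X,
\]
such that $V(x_*,x_0)\le R^2$. A method knows $X,d,x_0,L,\mu,\delta,R$. It evaluates $g_\delta$ at $N$ points of $X$, chosen adaptively and possibly at random, and returns $\hat x\in X$. We set
\[
\mathcal E_N=\inf_{\text{methods}}\ \sup_{\text{problems}}\ \mathbb E\,V(x_*,\hat x),
\]
where the supremum is over problems of all dimensions with the given $L,\mu,\delta,R$.
\end{definition}

Here the initial distance is measured by $V$, as in \cite{Ablaev}, whereas \cite{Titov} uses the norm. Throughout the paper,
\begin{equation}\label{q}
\theta=\operatorname{arsinh}\frac{\mu}{2L},\qquad q=e^{-\theta},\qquad\text{so that}\qquad L(1-q^2)=\mu q .
\end{equation}
We begin with the upper bound.

\begin{algorithm}[htp]
\caption{Operator extrapolation with a final correction}
\label{alg}
\begin{algorithmic}[1]
\REQUIRE $N\ge1$, $x_0\in X$, $L$, $\mu$, prox-setup $d$, $V$.
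\STATE Set $\Lambda=(1+q)L$, $u_0=x_0$, $g_{-1}=g_0=g_\delta(u_0)$.
\FOR{$k=0,\dots,N-2$}
\STATE $u_{k+1}=\arg\min\limits_{x\in X}\{\langle g_k+q(g_k-g_{k-1}),x\rangle+\Lambda V(x,u_k)\}$.
\STATE $g_{k+1}=g_\delta(u_{k+1})$.
\ENDFOR
\ENSURE $\hat x=\arg\min\limits_{x\in X}\{q\langle g_{N-1}-g_{N-2},x\rangle+\Lambda V(x,u_{N-1})\}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:upper}
Under \eqref{c1}--\eqref{c3}, Algorithm~\ref{alg} makes $N$ oracle calls and returns a point with
\[
V(x_*,\hat x)\le\frac{3\delta}{\mu}+q^{N-1}\Bigl(V(x_*,x_0)-\frac{3\delta}{\mu}\Bigr).
\]
\end{theorem}

\begin{proof}
Since $g$ is continuous and $X$ is convex, $\langle g(x_*),x-x_*\rangle\ge0$ on $X$. Applying \eqref{c1} at $y=x_*$ and then \eqref{c2}, we get
\begin{equation}\label{key}
\langle g_\delta(x),x-x_*\rangle\ge\mu V(x_*,x)-2\delta\quad\forall x\in X .
\end{equation}
Put $\Phi_0(x)=\Lambda V(x,u_0)$ and, for $k\ge1$,
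\[
\Phi_k(x)=\Lambda V(x,u_k)+q\bigl[\langle g_k-g_{k-1},x-u_k\rangle+LV(u_k,u_{k-1})+\delta\bigr].
\]
By \eqref{c3}, $\Phi_k(x)\ge LV(x,u_k)$ for all $k$. The point $u_{k+1}$ minimizes $\Phi_k+\langle g_k,\cdot\rangle$ on $X$, and this function differs from $\Lambda d$ by an affine one. Hence
\[
\Phi_k(x_*)+\langle g_k,x_*-u_{k+1}\rangle\ge LV(u_{k+1},u_k)+\Lambda V(x_*,u_{k+1}).
\]
Add \eqref{key} at $x=u_{k+1}$. Since $\Lambda+\mu=\Lambda/q$, the result is $\Phi_{k+1}(x_*)\le q\Phi_k(x_*)+3q\delta$. Equivalently,
\[
\frac{\Phi_{k+1}(x_*)}{\Lambda}-\frac{3\delta}{\mu}\le q\Bigl(\frac{\Phi_k(x_*)}{\Lambda}-\frac{3\delta}{\mu}\Bigr).
\]
Finally, $\hat x$ minimizes the nonnegative function $\Phi_{N-1}$, so $\Lambda V(x_*,\hat x)\le\Phi_{N-1}(x_*)$. \qed
\end{proof}

We turn to the lower bound. Dividing $g,g_\delta,L,\mu,\delta$ by $\delta$ preserves \eqref{c1}--\eqref{c3}, as well as $V$, $q$, $\delta/\mu$ and $\delta/L$. So in the next two lemmas we take $\delta=1$.

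We first build an operator on the simplex
\[
T=\{x\in\mathbb R^m:\ 1\ge x_1\ge\dots\ge x_m\ge0\},\qquad m\ge2 .
\]
Its vertices are $c_l=e_1+\dots+e_l$, $0\le l\le m$, and the solution will be $c_m=\one$. For $\sigma\ge0$ and $0<r<1$ define
\begin{equation}\label{weights}
w_l=\sigma(1-r)r^{l-1}\quad(1\le l<m),\qquad w_m=\frac3\mu,\qquad s_k=\sum_{k<l<m}w_l\le\sigma r^k .
\end{equation}
Let $W=\operatorname{diag}(w_1,\dots,w_m)$, $W'=\operatorname{diag}(w_1,\dots,w_{m-1},0)$ and $V_w(x,y)=\sum_l w_l(x_l-y_l)^2$.

The idea is as follows. The answer at $c_k$ should reveal only the coordinate $k+1$. By \eqref{key}, this coordinate must then have size at least $\mu V_w(\one,c_k)-2=1+\mu s_k$. For this size, \eqref{c3} at three consecutive vertices becomes $\mu s_k\le L(s_{k-1}-s_{k+1})$, which for a geometric sequence leads to \eqref{q}. The work lies in extending these values to all of $T$ with no loss in $L$, $\mu$ or $\delta$.

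\begin{lemma}\label{lem:chain}
Suppose that either
\[
\text{\rm(a)}\ \ r=q,\ \ 0\le\sigma\le\frac1{24L},\qquad\text{or}\qquad\text{\rm(b)}\ \ r=q^3,\ \ \sigma>0 .
\]
Then there are a matrix $M$ with $\langle Mu,u\rangle\ge0$ for all $u$, and a map $G:T\to\mathbb R^m$, with the following properties.
\begin{enumerate}
\item[\rm(i)] Conditions \eqref{c1}--\eqref{c3} hold on $T$ with $\delta=1$, $V=V_w$, $g_\delta=G$ and $g=F$, where $F(y)=(\mu W+M)(y-\one)$.
\item[\rm(ii)] If $y\in T$ and $y_{k+1}=0$, then $G_l(y)=0$ for all $l>k+1$.
\item[\rm(iii)] The quantities $\sum_{i,j}|M_{ij}|$ and $\sup_T\|G\|_1$ are bounded independently of $m$.
\end{enumerate}
\end{lemma}

\begin{proof}
We start with (a). Put $K=6L$, so that $Ks_0\le\frac14$. By \eqref{q}, \eqref{weights} and $\mu\le L$,
\begin{align}
\mu s_k&\le L(w_k+w_{k+1}) &&(1\le k\le m-2),\label{w1}\\
\mu s_k&\le\mu s_{k-1}\le3Lw_k &&(1\le k\le m-1).\label{w2}
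\end{align}
Call $y\in T$ \emph{near} if $y_m>\frac13$, and \emph{far} otherwise. The \emph{level} $k$ of $y$ is the number of positive entries among $y_1,\dots,y_{m-1}$. Note that $y_{k+1}=y_m$, and that this number is zero unless $k=m-1$. For a far point $y$ of level $k$ put $D(y)=\sum_{l\le k}w_l(1-y_l)$ and
\begin{align*}
p(y)&=-K\sum_{l\le k}w_le_l+\mu\sum_{k<l<m}w_le_l+\bigl(KD(y)-\mu s_k\bigr)e_{k+1},\\
a(y)&=2e_m-e_{k+1}+p(y).
\end{align*}
For a near point put $a(y)=0$. Define
\[
M=KW',\qquad G(y)=\mu W(y-\one)+e_m+a(y).
\]
Property (iii) is clear. If $y$ has level $k<m-1$, then $G_l(y)=-\mu w_l+\mu w_l=0$ for $k+1<l<m$, and $G_m(y)=-3+1+2=0$. This gives (ii).

We need two facts about $p$. Let $y$ be a far point of level $k$, and let $S=\sum_{i\le k}w_iy_i$. Then $\langle p(y),c_l\rangle$ equals $-K(s_0-s_l)$ for $l\le k$, and $-KS-\mu s_l$ for $l>k$. All these numbers lie in $[-\frac14,0]$. Also $\langle p(y),y\rangle=-KS+KD(y)y_m$. Therefore
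\begin{align}
|\langle p(y),x-z\rangle|&\le\tfrac14 &&(x,z\in T),\label{p1}\\
\langle p(y),c_l-y\rangle&=-\mu s_l-KD(y)y_m &&(l>k).\label{p2}
\end{align}

\smallskip\noindent\emph{Inexactness.} Put
\[
J=K\sum_{l<m}w_l(1-y_l)(y_l-x_l)\le\min\Bigl\{\frac1{16},\frac{1-y_m}{4}\Bigr\}.
\]
If $y$ is near, the left side of \eqref{c1} is $J+y_m-x_m\le1$. If $y$ is far and has level $k$, the left side is
\[
J+2y_m-3x_m+x_{k+1}-\langle p(y),x-y\rangle .
\]
This is affine in $x$, so we may take $x=c_l$. For $l\le k$ and for $l=m$ it is at most $\frac1{16}+\frac23+\frac14<1$. For $k<l<m$ we have $y_m=0$ and $J\le-Kw_l$. By \eqref{p2} and \eqref{w2}, the expression is then at most $1+\mu s_l-Kw_l\le1$.

\smallskip\noindent\emph{Relative strong monotonicity.} The left side of \eqref{c2} equals $\langle a(y),x-y\rangle+\langle a(x),y-x\rangle$. For a far point $y$ of level $k$,
\begin{equation}\label{a}
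\langle a(y),x-y\rangle=2x_m-x_{k+1}-y_m+\langle p(y),x-y\rangle .
\end{equation}
This is at most $\frac14$ at $x=c_l$ with $l<m$ by \eqref{p1}, and at most $1$ at $x=c_m$ by \eqref{p2}. So it is at most $1$ on $T$, which proves \eqref{c2} when at least one of the points is near. Moreover, \eqref{a} is at most $x_m-y_m+\frac14$. So for two far points the left side of \eqref{c2} is at most $\frac12$.

\smallskip\noindent\emph{Relative smoothness.} Condition \eqref{c3} reads
\begin{equation}\label{goal}
I:=\langle a(y)-a(z),x-z\rangle\le1+\sum_{l=1}^m w_l\psi_l,
\end{equation}
where
\begin{align*}
\psi_l&=L(x_l-z_l)^2+L(z_l-y_l)^2-\mu(y_l-z_l)(x_l-z_l)\\
&=\bigl(L-\tfrac\mu2\bigr)\bigl[(x_l-z_l)^2+(z_l-y_l)^2\bigr]+\tfrac\mu2(x_l-y_l)^2\ge0 .
\end{align*}
The sum of the three squares is at least $\frac32$ times the largest of them. Since $L\ge\mu$, it follows that
\begin{equation}\label{leaf}
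w_m\psi_m\ge\tfrac94\max\{(z_m-y_m)^2,(x_m-y_m)^2\}.
\end{equation}
Let $j$ be the level of $y$ and $k$ the level of $z$. If both points are near, then $I=0$.

Suppose that $y$ is near and $z$ is far. Then $I\le x_{k+1}-2x_m+z_m+\frac14$. For $k=m-1$ this is at most $\frac13+\frac14$. Otherwise $z_m=0$, so $I\le\frac54$, while $w_m\psi_m\ge\frac14$ by \eqref{leaf}.

Suppose that $y$ is far and $z$ is near. Then $I\le2(x_m-z_m)+z_{j+1}-x_{j+1}+\frac14$. For $j=m-1$ this is at most $\frac23+\frac14$. Otherwise $y_m=0$, and $I\le x_m+\frac7{12}\le1+\frac94x_m^2\le1+w_m\psi_m$.

It remains to treat two far points. Put $\Gamma(y)=1+\mu s_j-KD(y)$ and $\Gamma(z)=1+\mu s_k-KD(z)$. Both numbers are positive. Up to a constant vector,
\[
a(y)=-(K+\mu)\sum_{l\le j}w_le_l-\Gamma(y)e_{j+1},
\]
and likewise for $z$. If $j=k$, then $I=K(D(y)-D(z))(x_{k+1}-z_{k+1})\le\frac14$. If $j>k$, then $z_l=0$ for all $l>k$, and \eqref{w2} gives
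\[
I\le\bigl(\Gamma(z)-Kw_{k+1}\bigr)x_{k+1}\le(1+\mu s_k-Kw_{k+1})x_{k+1}\le1 .
\]

Finally let $j<k$. This is the case that determines the rate. Write
\[
t=z_{j+1},\qquad \xi=x_{k+1},\qquad H=s_j-s_k,\qquad Z=\sum_{j<l\le k}w_lz_l .
\]
Dropping the term $-\Gamma(z)z_{k+1}\le0$, we have
\[
I\le\Gamma(y)t-(K+\mu)Z+\Bigl[(K+\mu)\sum_{j<l\le k}w_lx_l-\Gamma(y)x_{j+1}+\Gamma(z)\xi\Bigr].
\]
The sum in the bracket is at most $Hx_{j+1}$. Further, $x_{j+1}\ge\xi$, and $\Gamma(y)\ge(K+\mu)H$ because $D(y)+H\le s_0$. As $D(z)\ge H-Z$, the bracket is at most
\[
\xi\bigl((K+\mu)H-\Gamma(y)+\Gamma(z)\bigr)=\xi K\bigl(D(y)+H-D(z)\bigr)\le KD(y)+\xi KZ .
\]
Consequently,
\begin{align}
I&\le t+KD(y)(1-t)+\mu(s_j-Z)-K(1-\xi)Z\notag\\
&\le1+\mu(s_j-Z)-Kw_{j+1}(1-\xi)-\tfrac34(1-t).\label{Iup}
\end{align}
In the last step we used $Z\ge w_{j+1}t$, $(1-\xi)t\ge(1-\xi)-(1-t)$ and $K(D(y)+w_{j+1})\le\frac14$.

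Now we bound the right side of \eqref{goal}. For $j<l\le k$ we have $y_l=0$ and $x_l\ge\xi$. Hence $L\ge\mu$ gives
\[
\psi_l\ge Lz_l^2+\mu x_l(x_l-z_l)\ge Lz_l^2+\mu(\xi^2-z_l).
\]
We also have $Lw_{j+1}+w_{k+1}\psi_{k+1}\ge\mu s_k\xi^2$. Indeed, if $k=m-1$, then $s_k=0$. Otherwise $\psi_{k+1}=L\xi^2$ and $w_{j+1}\ge w_k$, so \eqref{w1} applies. Summing these bounds, we obtain
\begin{align*}
\sum_l w_l\psi_l&\ge\mu s_j\xi^2-\mu Z-Lw_{j+1}(1-t^2)\\
&\ge\mu(s_j-Z)-2\mu s_j(1-\xi)-2Lw_{j+1}(1-t).
\end{align*}
Here $2\mu s_j\le Kw_{j+1}$ by \eqref{w2}, and $2Lw_{j+1}\le\frac1{12}$. Comparison with \eqref{Iup} proves \eqref{goal} and completes case (a).

\smallskip
For (b) we add a classical tridiagonal operator. Let $F^0,G^0$ be the maps of case (a) with $\sigma=0$. Let $M$ be the skew-symmetric matrix whose only nonzero entries are $M_{l,l+1}=-M_{l+1,l}=\mu s_l$, $1\le l\le m-2$. Put $A=\mu W'+M$ and
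\[
G(y)=G^0(y)+A(y-\one),\qquad\text{noting that}\qquad F(y)=F^0(y)+A(y-\one).
\]
Property (iii) holds because $\sum_l s_l\le\sigma/(1-r)$. If $1<l<m$ and $y_{l-1}=0$, then the $l$-th entry of $A(y-\one)$ is $\mu(s_{l-1}-w_l-s_l)=0$. The last row of $A$ is zero, so (ii) follows.

Condition \eqref{c1} is unchanged, and \eqref{c2} follows from $\langle Au,u\rangle=\mu\langle W'u,u\rangle$. For \eqref{c3}, consider $B=(W')^{-1/2}M(W')^{-1/2}$ on the first $m-1$ coordinates. Its entries are bounded in absolute value by
\[
\frac{\mu\sqrt r}{1-r}=\frac{L\sinh\theta}{\sinh(3\theta/2)}\le\frac{2L}{3},
\]
so its spectral norm is at most $4L/3$. As $B$ is skew-symmetric, the norm of $\mu\,\mathrm{Id}+B$ is at most $\sqrt{\mu^2+16L^2/9}<2L$. Thus $\langle Au,v\rangle\le L\langle W'u,u\rangle+L\langle W'v,v\rangle$. Adding this, with $u=y-z$ and $v=x-z$, to \eqref{c3} for $G^0$ gives \eqref{c3} for $G$. \qed
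\end{proof}

The next lemma hides this operator along a random branch of a tree. The feasible set and the prox-function do not depend on the branch, so the method may know them completely.

\begin{lemma}\label{lem:hide}
Assume {\rm(a)} or {\rm(b)} of Lemma~\ref{lem:chain}, with $\sigma>0$. Let $N\ge1$, $m\ge N+1$ and $0<\eta<\frac12$. Put $b=\lceil(N+1)/\eta^2\rceil$ and $n=\lceil4m\eta^{-2}\ln b\rceil$. There is a finite family of problems in dimension $mn$ with $\delta=1$ and $R^2=3/\mu+\sigma$, such that every method with $N$ calls satisfies, on one of them,
\begin{equation}\label{hide}
\mathbb E\,V(x_*,\hat x)\ge\frac{(1-\eta)(1-2\eta)^2}{1+C\eta}\Bigl(\frac3\mu+\sigma(r^N-r^{m-1})\Bigr).
\end{equation}
The constant $C$ depends only on $L,\mu,\sigma$. The problems share a polytope $X$, a Euclidean prox-function and a starting point, and their operators $g$ are affine and strongly monotone.
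\end{lemma}

\begin{proof}
To every word $v$ of length $1,\dots,m$ over $\{1,\dots,b\}$ assign a unit vector $h_v\in\mathbb R^n$, so that $|\langle h_v,h_{v'}\rangle|\le\eta$ for distinct words of equal length. Such vectors exist for each length. Indeed, there are fewer than $b^{2m}/2$ pairs, and by Hoeffding's inequality two independent normalized random sign vectors violate the bound with probability at most $2e^{-n\eta^2/2}\le2b^{-2m}$.

Let $E=(\mathbb R^n)^m$, with points $x=(x^1,\dots,x^m)$. On $E$, let $W$ multiply the block $x^l$ by $w_l$. For a word $\pi$ of length $m$, write $\pi|l$ for its prefix of length $l$, and put $x_\pi=(h_{\pi|1},\dots,h_{\pi|m})$. Take
\[
X=\operatorname{conv}\bigl(\{0\}\cup\{x_\pi\}_\pi\bigr),\qquad x_0=0,\qquad d(x)=\sum_l w_l\|x^l\|_2^2,
\]
with the Euclidean norm $\|x\|=\sqrt{2d(x)}$. Then $V(x,y)=d(x-y)$ and $V(x_\pi,x_0)\le R^2$.

Given $\pi$, define $P:E\to\mathbb R^m$ by $(Px)_l=\langle h_{\pi|l},x^l\rangle$. We have $Px_\pi=\one$, $\|Px\|_\infty\le1$ on $X$, and
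\begin{equation}\label{proj}
V(x,y)\ge V_w(Px,Py).
\end{equation}
For each $x\in X$ fix, independently of $\pi$, a representation $x=\sum_{\pi'}\lambda_{\pi'}x_{\pi'}$ with $\lambda_{\pi'}\ge0$ and $\sum\lambda_{\pi'}\le1$. Let $\tau_l(x)$ be the sum of $\lambda_{\pi'}$ over the words with $\pi'|l=\pi|l$. Then $\tau(x)\in T$ and $\|Px-\tau(x)\|_\infty\le\eta$.

Define $\bar x\in T$ as follows: $\bar x_l=\min_{i\le l}(Px)_i$ if this minimum exceeds $2\eta$, and $\bar x_l=0$ otherwise. The minimum is within $\eta$ of $\tau_l(x)\ge0$, so $\|\bar x-Px\|_\infty\le4\eta$. With $f(u)=F(u)-\mu Wu$ and $\gamma(u)=G(u)-\mu Wu$, put
\[
g(x)=\mu Wx+P^\top f(Px),\qquad g_\delta(x)=\mu Wx+P^\top\gamma(\bar x).
\]
Then $g(x)=(\mu W+P^\top MP)(x-x_\pi)$. So $g$ is affine and strongly monotone, and $x_*=x_\pi$.

For this pair, conditions \eqref{c1}--\eqref{c3} take the form
\begin{align*}
\langle f(Py)-\gamma(\bar y),Px-Py\rangle&\le\delta,\\
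\langle\gamma(\bar y)-\gamma(\bar x),Px-Py\rangle&\le\delta,\\
\langle\gamma(\bar y)-\gamma(\bar z),Px-Pz\rangle&\le\delta+\bigl(L-\tfrac\mu2\bigr)\bigl(V(x,z)+V(z,y)\bigr)+\tfrac\mu2V(x,y).
\end{align*}
Bound $V$ from below by \eqref{proj}, and then replace $Px,Py,Pz$ by $\bar x,\bar y,\bar z$. The resulting inequalities hold with $\delta=1$ by Lemma~\ref{lem:chain}(i). By Lemma~\ref{lem:chain}(iii) and $\sum_l w_l\le R^2$, the replacement changes each inequality by at most $C\eta$. So \eqref{c1}--\eqref{c3} hold with $\delta=1+C\eta$. We remove the extra $C\eta$ at the end.

For $0\le k<m$, let $\bar x^{(k)}$ be $\bar x$ with all coordinates after the $k$-th set to zero. It depends only on $x$ and $\pi|k$. By Lemma~\ref{lem:chain}(ii), the vector
\[
g^{(k)}(x)=\mu Wx+P^\top\gamma(\bar x^{(k)})
\]
depends only on $x$ and $\pi|(k+1)$. If $\tau_{k+1}(x)\le\eta$, then $(Px)_{k+1}\le2\eta$, so $\bar x=\bar x^{(k)}$ and $g^{(k)}(x)=g_\delta(x)$.

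Fix the random seed of the method and draw $\pi$ uniformly. Consider an auxiliary run in which the query $u_k$, $0\le k<N$, receives the answer $g^{(k)}(u_k)$. (The method is extended arbitrarily to answers that no problem produces.) Let $u_N$ be the output. By induction, $u_k$ depends only on $\pi|k$. Given $\pi|k$, the $b$ equally likely values of $\tau_{k+1}(u_k)$ sum to at most one. Hence $\tau_{k+1}(u_k)>\eta$ has probability at most $1/(b\eta)$. With probability at least $1-\eta$, therefore,
\[
\tau_{k+1}(u_k)\le\eta\quad\text{for all }k=0,\dots,N .
\]
On this event the auxiliary run coincides with the true run, and $(P\hat x)_l\le2\eta$ for all $l>N$. By \eqref{proj},
\[
V(x_\pi,\hat x)\ge(1-2\eta)^2\sum_{l>N}w_l=(1-2\eta)^2\Bigl(\frac3\mu+\sigma(r^N-r^{m-1})\Bigr).
\]
Average over the seed and choose the worst $\pi$. Finally, divide $d$, $\|\cdot\|^2$, $g$ and $g_\delta$ by $1+C\eta$ throughout the family. This preserves $L$ and $\mu$, restores $\delta=1$, and gives \eqref{hide}. \qed
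\end{proof}

We can now state the main result.

\begin{theorem}\label{th:main}
Let $0<\mu\le L$, $\delta>0$ and $R^2=3\delta/\mu+\sigma$ with $\sigma>0$. For the class \eqref{c1}--\eqref{c3} and every $N\ge1$,
\begin{equation}\label{main}
\max\Bigl\{q^N\min\Bigl\{\sigma,\frac{\delta}{24L}\Bigr\},\ q^{3N}\sigma\Bigr\}\ \le\ \mathcal E_N-\frac{3\delta}{\mu}\ \le\ q^{N-1}\sigma .
\end{equation}
For $0<\varepsilon<\sigma$, let $N(\varepsilon)$ be the least $N\ge1$ with $\mathcal E_N\le3\delta/\mu+\varepsilon$, and put $N_0=\lceil\theta^{-1}\ln(\sigma/\varepsilon)\rceil$. Then the following statements hold.
\begin{enumerate}
\item If $\sigma\le\delta/(24L)$, then $N_0\le N(\varepsilon)\le N_0+1$.
\item For every $\sigma$ we have $N_0/3\le N(\varepsilon)\le N_0+1$, and $N(\varepsilon)=N_0+O(1)$ as $\varepsilon\to0$.
\item For every $c<3$, no method with $N$ calls guarantees $\mathbb E\,V(x_*,\hat x)\le c\,\delta/\mu$, already in dimension $O(N^2\ln(N+1))$.
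\end{enumerate}
The implied constants depend only on $L,\mu,\delta,\sigma$ and, in the last statement, on $c$. All lower bounds hold for Euclidean prox-functions and affine strongly monotone operators $g$.
\end{theorem}

\begin{proof}
The upper bound in \eqref{main} is Theorem~\ref{th:upper}. For the lower bound, normalize $\delta=1$. Apply Lemma~\ref{lem:hide} in case (b), and in case (a) with $\min\{\sigma,1/(24L)\}$ in place of $\sigma$. Letting $\eta\to0$ and $m\to\infty$ in \eqref{hide} gives the two terms of the maximum.

Statements 1 and 2 follow by solving \eqref{main} for $N$. For statement 3, use case (b) with $m=N+1$, and fix $\eta$ so small that the fraction in front of the parentheses in \eqref{hide} exceeds $c/3$. The dimension is then $mn=O(N^2\ln(N+1))$. \qed
\end{proof}

\begin{remark}
The value $3\delta/\mu$ limits guarantees that are uniform over the class. It does not limit what can eventually be learned about one problem. If $g_\delta$ is bounded, mirror descent with step $N^{-1/2}$ has the standard regret bound $\frac1N\sum_k\langle g_\delta(u_k),u_k-x_*\rangle\le O(N^{-1/2})$. By \eqref{key}, a uniformly chosen iterate then has expected error at most $2\delta/\mu+O(N^{-1/2})$, with a constant that depends on $\sup\|g_\delta\|_*$. Thus the accuracy $c\,\delta/\mu$ with $2<c<3$ is attainable for such problems. By statement 3, however, the worst-case number of calls is at least of order $\sqrt{\dim E/\ln\dim E}$. For $c>3$ it does not depend on the dimension.
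\end{remark}

\begin{thebibliography}{99}

\bibitem{Ablaev}
Ablaev, S.S., Titov, A.A., Stonyakin, F.S., Alkousa, M.S., Gasnikov, A.V.: Some adaptive first-order methods for variational inequalities with relatively strongly monotone operators and generalized smoothness. arXiv:2207.09544 (2022)

\bibitem{AO}
Aguirre, J.M., Ostrovskii, D.M.: Entropy-smooth convex optimization cannot be accelerated. arXiv:2607.27476 (2026)

\bibitem{CDHS}
Carmon, Y., Duchi, J.C., Hinder, O., Sidford, A.: Lower bounds for finding stationary points I. Math. Program. \textbf{184}, 71--120 (2020)

\bibitem{CST}
Cohen, M.B., Sidford, A., Tian, K.: Relative Lipschitzness in extragradient methods and a direct recipe for acceleration. arXiv:2011.06572 (2020)

\bibitem{DGN}
Devolder, O., Glineur, F., Nesterov, Yu.: First-order methods of smooth convex optimization with inexact oracle. Math. Program. \textbf{146}, 37--75 (2014)

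\bibitem{DTAB}
Dragomir, R.-A., Taylor, A.B., d'Aspremont, A., Bolte, J.: Optimal complexity and certification of Bregman first-order methods. Math. Program. \textbf{194}, 41--83 (2022)

\bibitem{KLL}
Kotsalis, G., Lan, G., Li, T.: Simple and optimal methods for stochastic variational inequalities, I: operator extrapolation. arXiv:2011.02987 (2020)

\bibitem{MT}
Malitsky, Y., Tam, M.K.: A forward-backward splitting method for monotone inclusions without cocoercivity. SIAM J. Optim. \textbf{30}, 1451--1472 (2020)

\bibitem{NY}
Nemirovsky, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley (1983)

\bibitem{SA}
Shugart, H., Altschuler, J.M.: Min-max optimization is strictly easier than variational inequalities. arXiv:2511.03052 (2025)

\bibitem{Inex}
Stonyakin, F., Tyurin, A., Gasnikov, A., et al.: Inexact relative smoothness and strong convexity for optimization and variational inequalities by inexact model. arXiv:2001.09013 (2020)

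\bibitem{Titov}
Titov, A.A.: Algorithm for solving variational inequalities with relatively strongly monotone operators. arXiv preprint (June 2021)

\bibitem{WS}
Woodworth, B., Srebro, N.: Tight complexity bounds for optimizing composite objectives. In: Advances in Neural Information Processing Systems 29 (2016)

\bibitem{ZHZ}
Zhang, J., Hong, M., Zhang, S.: On lower iteration complexity bounds for the saddle point problems. arXiv:1912.07481 (2019)

\end{thebibliography}

\end{document}
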